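# GENERIC SINGLE-VALUEDNESS OF ACCRETIVE MAPPINGS IN WEAKLY COUNTABLY DETERMINED BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that an accretive multi-valued mapping in a weakly countably determined Banach space is single-valued and norm upper semicontinuous at all points of its domain outside a set of first category. The norm is arbitrary, so the result covers all reflexive and all weakly compactly generated spaces. In contrast with the theory of monotone operators, we construct an Asplund space with an everywhere defined m-accretive mapping whose values are all nondegenerate segments. An application to multi-valued quasi-variational inequalities is given.

*2020 Mathematics Subject Classification.* 47H06, 47H04, 46B26, 49J40.

## 1. Introduction

Accretive multi-valued mappings are a standard ingredient of variational inequalities in Banach spaces. However, He [10] showed that an everywhere defined, lower semicontinuous, $\phi$-strongly accretive mapping on any real Banach space is single-valued. Kazmi, Bhat and Khan [12] concluded that several results on multi-valued inequalities concern single-valued ones. They proposed instead to assume strong $g$-accretivity of a composite mapping $N(T,A,S)$. As Remark 3.2 shows, their hypotheses make this composite single-valued too.

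This suggests giving up continuity altogether. Jumps then become possible, as for the sign mapping on the line. But can an accretive mapping be multi-valued *everywhere*, and which spaces prevent this?

For monotone operators from a space to its dual, Kenderov [14] proved generic single-valuedness and norm continuity, on the interior of the domain, in every Asplund space. Accretive mappings were studied by Kolomý [15] under smoothness assumptions. The strongest results known to us are those of Veselý [17], recalled in Theorem 3.1. They require a separable space, a reflexive Fréchet smooth space, or a norm-to-weak upper semicontinuous extension of the mapping.

In this paper, we give a necessary and sufficient condition for generic continuity of an accretive mapping in an arbitrary Banach space. The condition always holds in weakly countably determined spaces. Thus smoothness can be deleted from Veselý's reflexive result, and his separable and reflexive results become cases of one theorem. We also treat locally uniformly convex norms.

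We then construct everywhere defined, nowhere single-valued accretive mappings on an Asplund space and, after renorming, on every space containing $\ell^1(\omega_1)$. A further example, whose domain is of second category, shows that the main result does not extend to weakly Lindelöf determined spaces.

## 2. Preliminaries

Throughout, $E$ is a real Banach space with dual $E^*$ and normalized duality mapping $J$. Open and closed balls are written $B(x,r)$ and $B[x,r]$. A functional $f$ *norms* $e\neq0$ if $\|f\|=1$ and $f(e)=\|e\|$. Category always refers to the norm topology of $E$.

A multi-valued mapping $F$ is identified with its graph in $E\times E$. We put $D(F)=\{x:Fx\ne\emptyset\}$ and $F(V)=\bigcup_{x\in V}Fx$.

**Definition 2.1.** A mapping $F$ is said to be

(a) *accretive*, if $\|x-y\|\le\|x-y+\lambda(u-v)\|$ for all $u\in Fx$, $v\in Fy$ and $\lambda>0$;

(b) *m-accretive*, if it is accretive and $I+F$ is onto;

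(c) *continuous at* $x\in D(F)$, if $\operatorname{diam}F(B(x,r))\to0$ as $r\to0$.

By Kato's lemma [11], (a) means that $\langle u-v,j\rangle\ge0$ for some $j\in J(x-y)$. Condition (c) means that $Fx$ is a singleton and $F$ is norm upper semicontinuous at $x$. The set of such points is denoted by $C(F)$.

**Definition 2.2** ([7]). A set $W\subset E$ is *weakly countably determined* (WCD) if $W=\Phi(\Sigma)$, where $\Sigma$ is a separable metric space and $\Phi$ is an upper semicontinuous compact-valued mapping from $\Sigma$ into $E$ with its weak topology.

The space $E$ is *weakly Lindelöf determined* (WLD) if it has a linearly dense subset on which each $f\in E^*$ has countable support. It is *Asplund* if its separable subspaces have separable duals.

Closed subspaces of weakly compactly generated spaces are WCD, and WCD spaces are WLD, see [1,7]. Separable spaces, reflexive spaces, $c_0(\Gamma)$, and $L^1(\mu)$ for $\sigma$-finite $\mu$ are weakly compactly generated.

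**Definition 2.3.** Let $\mathcal G$ be a nonempty countable family of subsets of $F$. We call $x$ a *$\mathcal G$-point* if there are $G_1\supset G_2\supset\cdots$ in $\mathcal G$ such that

(a) $x\in D(G_n)$ for all $n$;

(b) whenever $x_n\to x$ and $u_n\in G_nx_n$, the sequence $(u_n)$ has a weak cluster point.

The sequence $(G_n)$ is then called a *witness* for $x$.

**Some special cases.**

(1) Every point of $C(F)$ is an $\{F\}$-point.

(2) Let $W=\Phi(\Sigma)$ be WCD. Let $\mathcal G$ consist of the sets $F\cap(E\times\Phi(O))$, where $O$ runs through a countable base of $\Sigma$. Then every $x$ with $Fx\cap W\ne\emptyset$ is a $\mathcal G$-point.

Indeed, choose $\sigma$ with $Fx\cap\Phi(\sigma)\neq\emptyset$ and basic sets $O_n$ forming a decreasing local base at $\sigma$. If a sequence $u_n\in\Phi(O_n)$ had no weak cluster point, compactness would give a weakly open set containing $\Phi(\sigma)$ and containing $u_n$ for only finitely many $n$. This contradicts upper semicontinuity.

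(3) If $G\subset F$ is norm-to-weak upper semicontinuous at $x$ and $Gx$ is nonempty and weakly compact, the same argument shows that $x$ is a $\{G\}$-point.

We need three known results.

**Lemma 2.1** (Banach–Mazur, see [13, Theorem 8.33]). *Let two players alternately choose nonempty open sets $U_1\supset V_1\supset U_2\supset V_2\supset\cdots$ in $E$. If the second player has a strategy ensuring $Z\cap\bigcap_kV_k=\emptyset$, then $Z$ is of first category.*

**Lemma 2.2** (Rodé, Godefroy, see [8]). *Suppose that a Banach space $Y$ has a countable set of functionals of norm at most one such that each $y\in Y$ satisfies $f(y)=\|y\|$ for one of them. Then $Y^*$ is separable.*

**Lemma 2.3** ([3,16]). *There is a rooted tree $\mathcal T$ without uncountable chains in which every node has infinitely many immediate successors, and every countable family of cofinal upward closed sets has nonempty intersection.*

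For $\mathcal T$ one takes the compact subsets of a stationary, co-stationary subset of $\omega_1$, ordered by end-extension.

The following cones replace smoothness of the norm. For $R>0$ and $v\in E$, put
$$\Gamma_R(v)=\{e\in E:\ \|e-tv\|<\|e\|-Rt\ \text{ for some }t>0\}.$$

**Lemma 2.4.**

(i) *$\Gamma_R(v)$ is open, is invariant under positive scalars, and does not contain $0$. It contains $v$ if $\|v\|>R$.*

(ii) *If $f$ norms a point of $\Gamma_R(v)$, then $f(v)>R$.*

(iii) *Let $F$ be accretive, $v\in Fy$, $v'\in Fy'$ and $y'-y\in\Gamma_R(v)$. Then $f(v')\ge f(v)>R$ for some $f$ of norm one, and $y'-y\in\overline{\Gamma_R(v')}$.*

*Proof.* Part (i) is immediate. Part (ii) follows from
$$\|e\|-tf(v)\le\|e-tv\|<\|e\|-Rt.$$
For (iii), put $e=y'-y$. Accretivity and (ii) give $f$ norming $e$ with $f(v')\ge f(v)>R$. Hence $\|e+tv'\|>\|e\|+Rt$, so $e+tv'\in\Gamma_R(v')$ for every $t>0$. □

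## 3. Main results

We first recall the closest earlier result.

**Theorem 3.1** ([17]). *Let $F$ be accretive. If $E$ is separable, then $D(F)\setminus C(F)$ is of first category. If $F$ has an accretive extension which is norm-to-weak upper semicontinuous on $\operatorname{int}D(F)$, in particular if $E$ is reflexive and Fréchet smooth, then $(\operatorname{int}D(F))\setminus C(F)$ is of first category.*

**Remark 3.1.** Without smoothness, the accretivity inequality does not pass to weak limits, even in a reflexive space. In $\mathbb R\oplus_1\ell^2$, take $e=(1,0)$ and $u_n=(-1,e_n)$, with $(e_n)$ orthonormal. Then $\|e+\lambda u_n\|\ge\|e\|$ for all $\lambda>0$, but $u_n\to-e$ weakly. So one cannot enlarge $F$ by weak limits, as one does for monotone operators.

The proof of our main theorem uses no extension of $F$. It combines Lemma 2.4 with two classical tools: topological games, as used for Namioka-type theorems [5], and Grothendieck's interchange of limits [9].

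**Theorem 3.2.** *Let $F$ be an accretive mapping in a real Banach space $E$, and let $\mathcal G$ be a nonempty countable family of subsets of $F$. Then the $\mathcal G$-points outside $C(F)$ form a set of first category.*

*Consequently, $D(F)\setminus C(F)$ is of first category if and only if, for some such $\mathcal G$, all points of $D(F)$ outside a set of first category are $\mathcal G$-points.*

*Proof.* The second assertion follows from the first and special case (1). To prove the first, let $a\in E$, $r>0$ and $G\in\mathcal G$, and define the closed sets
$$P(a,r)=\{x\in E:\ F(V)\not\subset B[a,3r]\text{ for every open }V\ni x\},$$
$$P_G(a,r)=\{x\in E:\ \overline{G(V)}^{\,w}\cap B[a,r]\ne\emptyset\text{ for every open }V\ni x\}.$$
Let $Z(a,r)$ be the set of $\mathcal G$-points $x\in P(a,r)$ having a witness $(G_n)$ with $x\in\bigcap_nP_{G_n}(a,r)$.

*Step 1. Each $Z(a,r)$ is of first category.*

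Translating the values, we may assume $a=0$. We drop $(a,r)$ from the notation and put $R=3r$. Let $Z'$ be obtained from $Z$ by removing the boundaries of the sets $P_G$. These countably many boundaries are nowhere dense, so it suffices to apply Lemma 2.1 to $Z'$.

If $U_1\not\subset P$, the second player wins by choosing $V_1=U_1\setminus P$. Suppose therefore that $U_1\subset P$. List $\mathcal G$ as $H_2,H_3,\dots$, each member occurring infinitely often.

At move $k$, the second player will select $y_k\in U_k$ and $v_k\in Fy_k$ so that
$$O_k:=\bigcap_{i\le k}\Gamma_R(v_i)\ne\emptyset. \tag{1}$$
He then selects $f_k$ norming a point of $O_k$ and plays
$$V_k=U_k\cap(y_k+O_k)\cap B(y_k,1/k).$$
This set is open, and it is nonempty because $O_k$ is a cone. By Lemma 2.4(ii),
$$f_k(v_i)>3r\qquad(i\le k). \tag{2}$$

For $k=1$, the inclusion $U_1\subset P$ allows him to take $\|v_1\|>R$, and then (1) holds.

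Let $k\ge2$. If $U_k\subset P_{H_k}$, he selects $y_k\in U_k$ and $v_k$ with
$$v_k\in H_ky_k,\qquad f_i(v_k)<2r\quad(i<k). \tag{3}$$
This is possible because the weakly open set $\{v:f_i(v)<2r\text{ for all }i<k\}$ contains $B[0,r]$ and therefore meets $H_k(U_k)$. If $U_k\not\subset P_{H_k}$, he takes any $y_k\in U_k$ and $v_k\in Fy_k$; these exist since $U_k\subset P$.

In both cases $y_k\in V_{k-1}$, so $y_k-y_{k-1}\in O_{k-1}$. By Lemma 2.4(iii), this vector also lies in $\overline{\Gamma_R(v_k)}$. Since $O_{k-1}$ is open, (1) follows.

Suppose that $x\in Z'\cap\bigcap_kV_k$, with a witness $(G_n)$ as in the definition of $Z$. Then $x\in\operatorname{int}P_{G_n}$ for every $n$. Since $\operatorname{diam}U_k\to0$, we have $y_k\to x$, and there are $2\le k_1<k_2<\cdots$ with
$$H_{k_n}=G_n,\qquad U_{k_n}\subset P_{G_n}.$$
Thus (3) holds for each $k=k_n$, and $(v_{k_n})$ has a weak cluster point $v$.

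Let $f$ be a weak* cluster point of $(f_k)$. By (3), $f_i(v)\le2r$ for all $i$, so $f(v)\le2r$. By (2), $f(v_i)\ge3r$ for all $i$, so $f(v)\ge3r$. This contradiction shows that the strategy wins.

*Step 2. Reduction to countably many centres $a$ near each point.*

By Zorn's lemma, choose families $\mathcal U_n$ of pairwise disjoint nonempty open sets of diameter less than $1/n$, with dense unions, such that $\mathcal U_{n+1}$ refines $\mathcal U_n$. For every member $U$ of these families and every $G\in\mathcal G$ with $G(U)\neq\emptyset$, fix $w(U,G)\in G(U)$.

For $U\in\mathcal U_n$, let $L_n(U)$ be the rational linear span of the vectors $w(U',G)$ with $U\subset U'\in\mathcal U_m$, $m\le n$ and $G\in\mathcal G$. This set is countable. By Step 1, the set
$$M_n(U)=U\cap\bigcup\{Z(a,r):a\in L_n(U),\ r\in\mathbb Q,\ r>0\}$$
is of first category. Since the members of each $\mathcal U_n$ are open and disjoint, so is
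$$M=\bigcup_n\Big[\Big(E\setminus\bigcup\mathcal U_n\Big)\cup\bigcup_{U\in\mathcal U_n}M_n(U)\Big].$$

Let $x\notin M$ be a $\mathcal G$-point with witness $(G_n)$, and let $U^n$ be the member of $\mathcal U_n$ containing $x$. The vectors $w_n=w(U^n,G_n)$ are defined, and they have a weak cluster point $w$. For each $m$ and each open $V\ni x$, we have $w_n\in G_m(V)$ for large $n$. Hence
$$w\in\overline{G_m(V)}^{\,w}. \tag{4}$$

Fix a rational $r>0$. Since $w$ lies in the norm closed span of $(w_n)$, there are $n$ and $a\in L_n(U^n)$ with $\|w-a\|\le r$. By (4), $x\in P_{G_m}(a,r)$ for all $m$. But $x\notin Z(a,r)$, so $x\notin P(a,r)$. Thus $F(V)\subset B[a,3r]$ for some neighbourhood $V$ of $x$. As $r$ is arbitrary, $x\in C(F)$. □

Special case (2) now gives the following result.

**Corollary 3.1.** *Let $F$ be accretive and let $W\subset E$ be WCD. Then $\{x:Fx\cap W\neq\emptyset\}\setminus C(F)$ is of first category.*

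*In particular, if $E$ is WCD, for example reflexive or weakly compactly generated, then $D(F)\setminus C(F)$ is of first category.*

For locally uniformly convex norms, no compactness assumption is needed.

**Theorem 3.3.** *If $E$ is locally uniformly convex and $F$ is accretive, then $D(F)\setminus C(F)$ is of first category.*

*Proof.* For each $u\in E$ and $\varepsilon>0$ there is a rational $\eta>0$ such that, for all $v$,
$$\|v\|\le\|u\|+\eta,\quad\|u+v\|\ge2\|u\|-2\eta\quad\Longrightarrow\quad\|u-v\|\le\varepsilon. \tag{5}$$
For rationals $\varepsilon,\eta>0$ and $R$, let $\Delta$ consist of the points $x$ such that $\operatorname{diam}F(V)>2\varepsilon$ for all open $V\ni x$, and some $u_x\in Fx$ satisfies (5) and $R<\|u_x\|\le R+\eta$. These countably many sets cover $D(F)\setminus C(F)$. We show that each is nowhere dense.

Suppose that $\Delta$ is dense in a nonempty open set $V$, and fix $x\in\Delta\cap V$. Put $V'=V\cap(x+\Gamma_R(u_x))$ if $R>0$, and $V'=V$ otherwise. This is a nonempty open set. For $y\in\Delta\cap V'$ we have $\|u_x+u_y\|\ge2R$, by Lemma 2.4(iii) if $R>0$ and trivially otherwise. Hence $\|u_y-u_x\|\le\varepsilon$ by (5).

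Since $\operatorname{diam}F(V')>2\varepsilon$, there are $z\in V'$ and $v\in Fz$ with $\|v-u_x\|>\varepsilon$. Choose $y\in\Delta$ in the nonempty open set $V'\cap(z+\Gamma_\varepsilon(v-u_x))$. Lemma 2.4(iii), applied to $F-u_x$, gives $\|u_y-u_x\|>\varepsilon$, a contradiction. □

We apply these results to the data of the quasi-variational inequality in [12].

**Corollary 3.2.** *Let $E$ be WCD or locally uniformly convex, and let $g:E\to E$ be continuous and strongly accretive. Let $T,A,S$ be multi-valued mappings on $E$ with nonempty values, let $N:E^3\to E$, and put $\mathcal Nx=N(Tx\times Ax\times Sx)$. Suppose that for all $x,y\in E$, $p\in\mathcal Nx$ and $q\in\mathcal Ny$ there is $j\in J(g(x)-g(y))$ with $\langle p-q,j\rangle\ge0$. Then $\mathcal N$ is single-valued and continuous outside a set of first category.*

*Proof.* A continuous strongly accretive self-mapping of a Banach space is onto [6], and it has a Lipschitz inverse. Thus $g$ is a homeomorphism. Apply Corollary 3.1 or Theorem 3.3 to the accretive mapping $\mathcal N\circ g^{-1}$. □

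**Remark 3.2.** In [12, Theorem 3.2], the mappings $T,A,S,N,g$ are Lipschitz, $g-I$ is strongly accretive and $N$ is strongly $g$-accretive. Then $\mathcal N\circ g^{-1}$ is everywhere defined, lower semicontinuous and strongly accretive. By He's result [10], $\mathcal Nx$ is a singleton for every $x$.

We turn to spaces where these conclusions fail. The first example shows that Kenderov's theorem for Asplund spaces does not carry over to accretive mappings.

**Theorem 3.4.** *There are an Asplund space $E$ and an m-accretive mapping $F$ with $D(F)=E$ such that every $Fx$ is a segment of length $2$ in the closed unit ball.*

*Proof.* Let $X$ be the space of bounded, countably supported real functions on $\mathbb R^2$, with the supremum norm. Since $X$ has the cardinality of the continuum, we can assign to each $z\in X$ its own vertical line, and choose on it a point $\tau(z)$ outside the support of $z$. (A similar assignment of unused coordinates appears, for another purpose, in [18].)

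Write $x_z=x(\tau(z))$. Then $z_z=0$, so
$$|x_z|\le\|x-z\|\qquad(x,z\in X). \tag{6}$$
Let $X_0$ be the closed subspace of functions supported in $\tau(X)$. Its elements correspond to all bounded, countably supported families $(x_z)_{z\in X}$, and $\|x\|=\sup_z|x_z|$.

For $p\in X$, let $\delta^p\in X_0$ be the indicator of $\tau(p)$. Define $h^p\in X_0$ and a seminorm $q_p\le\|\cdot\|$ on $X_0$ by
$$h^p_z=\frac{p_z}{\|p-z\|}\quad(z\ne p),\qquad h^p_p=0,\qquad q_p(x)=\limsup_{z\to p,\ z\neq p}|x_z|.$$
By (6), $\|h^p\|\le1$. Let $E$ consist of all $x\in X_0$ such that

(a) for every $\varepsilon>0$, the set $\{z:|x_z|\ge\varepsilon\}$ lies in a countable compact subset of $X$;

(b) $x\in\ker q_p+\mathbb Rh^p$ for every $p\in X$.

Each condition defines a closed subspace, so $E$ is a Banach space. It contains every $\delta^p$. Moreover,
$$x\in E,\ \ m:X\to\mathbb R\text{ bounded and continuous}\quad\Longrightarrow\quad(m(z)x_z)_z\in E, \tag{7}$$
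because (a) is preserved and this family differs from $m(p)x$ by an element of $\ker q_p$.

*Step 1. Definition of $F$.*

We claim that $h^x\in E$ for $x\in E$. Given $\varepsilon>0$, let $K_n$ be a countable compact set containing $\{z:|x_z|\ge\varepsilon/n\}$. Then $\{z:|h^x_z|\ge\varepsilon\}$ lies in the countable compact set
$$\{x\}\cup K_1\cup\bigcup_{n\ge1}\big(K_{n+1}\cap B[x,1/n]\big),$$
where the balls are taken in $X$. Condition (b) for $h^x$ is trivial at $p=x$. At $p\ne x$ it follows from $q_p(h^x-x/\|x-p\|)=0$. This proves the claim.

We may therefore define
$$Fx=h^x+[-1,1]\,\delta^x\subset E\qquad(x\in E).$$
Equivalently, a vector $u\in X_0$ belongs to $Fx$ if and only if
$$|u_z|\le1\quad\text{and}\quad x_z=u_z\|x-z\|\qquad\text{for all }z\in X. \tag{8}$$

*Step 2. $F$ is accretive.*

Let $u\in Fx$, $v\in Fy$, $d=\|x-y\|>0$ and $0<\eta<1$. Interchanging the two pairs if necessary, choose $z$ with $x_z-y_z\ge(1-\eta)d$. Put $\alpha=\|x-z\|$ and $\beta=\|y-z\|$, so that $|\alpha-\beta|\le d\le\alpha+\beta$. By (8),
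$$\begin{aligned}(1-\eta)d\le u_z\alpha-v_z\beta&=\tfrac12(u_z-v_z)(\alpha+\beta)+\tfrac12(u_z+v_z)(\alpha-\beta)\\&\le\tfrac12(u_z-v_z)(\alpha+\beta)+d.\end{aligned}$$
Hence $u_z-v_z\ge-2\eta$, and
$$\|x-y+\lambda(u-v)\|\ge(1-\eta)d-2\lambda\eta.$$
Now let $\eta\to0$.

*Step 3. $I+F$ is onto.*

Fix $y\in E$, put $\theta(s)=s/(1+s)$, and define $\Psi:X_0\to X_0$ by
$$\Psi(x)_z=y_z\,\theta\big(\max\{\|x-z\|,\ |y_z|-1\}\big).$$
The function $s\mapsto y_z\theta(\max\{s,|y_z|-1\})$ is continuous and piecewise smooth on $[0,\infty)$. Its derivative has modulus at most $1/(1+s)$. Therefore
$$\|\Psi(x)-\Psi(x')\|\le\log(1+\|x-x'\|).$$
Since $\log(1+t)$ is continuous and less than $t$ for $t>0$, the Boyd–Wong theorem [4] gives a fixed point $x\in X_0$.

If $\|x-z\|<|y_z|-1$ for some $z$, then $|x_z|=|y_z|-1$, contrary to (6). Hence, for all $z$,
$$|y_z|\le1+\|x-z\|,\qquad x_z=y_z\theta(\|x-z\|).$$
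By (7), $x\in E$. The vector $u=y-x$ has coordinates $u_z=y_z/(1+\|x-z\|)$, so it satisfies (8). Thus $y\in x+Fx$.

*Step 4. $E$ is Asplund.*

By (b), $q_p$ vanishes on a subspace of $E$ of codimension at most one. Hence $q_p=|\varphi_p|$ on $E$ for some $\varphi_p\in E^*$ with $\|\varphi_p\|\le1$.

Let $Y\subset E$ be a separable closed subspace. Apply (a) to a dense sequence in $Y$, with rational $\varepsilon$. This gives a countable set $Q\subset X$ such that each set $\{z:|y_z|\ge\varepsilon\}$, with $y\in Y$ and $\varepsilon>0$, lies in a compact subset of $Q$.

Given $0\ne y\in Y$, choose $z_n$ with $|y_{z_n}|\to\|y\|$. A subsequence converges to some $p\in Q$. Then $\|y\|=|y_p|$ or $\|y\|=|\varphi_p(y)|$. Lemma 2.2, applied to the functionals $y\mapsto\pm y_p$ and $\pm\varphi_p$ with $p\in Q$, shows that $Y^*$ is separable. □

**Theorem 3.5.**

(i) *Every Banach space containing an isomorphic copy of $\ell^1(\omega_1)$ has an equivalent norm admitting an everywhere defined accretive mapping with exactly two values at each point.*

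(ii) *A space $L^1(\mu)$, with its usual norm, admits such a mapping if and only if it is not weakly compactly generated.*

*Proof.* Suppose first that $E$ is an increasing union of subspaces $E_\gamma$, $\gamma<\omega_1$, and that there are $e_\gamma\in E_{\gamma+1}$ with
$$\|x+te_\gamma\|=\|x\|+|t|\qquad(x\in E_\gamma,\ t\in\mathbb R). \tag{9}$$
Let $\gamma(x)$ be the least $\gamma$ with $x\in E_\gamma$, and put $Fx=\{\pm e_{\gamma(x)}\}$.

Let $u\in Fx$ and $v\in Fy$. If $\gamma(x)=\gamma(y)$, the accretivity inequality follows at once from (9). If $\gamma(y)<\gamma(x)$, then
$$\|x-y+\lambda(u-v)\|=\|x-y-\lambda v\|+\lambda\ge\|x-y\|.$$
So $F$ is accretive, and it remains to arrange (9).

(i) We use the renorming by injectivity from [2], where the approach is attributed to W. B. Johnson. Let $(e_\gamma)$ be equivalent to the unit basis of $\ell^1(\omega_1)$, with closed span $L$. Let $r_\gamma$ be the coordinate functions on $\{-1,1\}^{\omega_1}$ with the uniform product measure. They form an isometric $\ell^1(\omega_1)$-basis in $L^\infty$.

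Since $L^\infty$ is injective, there is a bounded operator $\Lambda:E\to L^\infty$ with $\Lambda e_\gamma=r_\gamma$. As $\Lambda|_L$ is an isomorphic embedding, $\|\Lambda x\|_\infty+\operatorname{dist}(x,L)$ is an equivalent norm on $E$.

Let $E_\gamma$ consist of those $x$ for which $\Lambda x$ depends only on coordinates below $\gamma$. Every element of $L^\infty$ depends on countably many coordinates, so these subspaces cover $E$. Independence gives (9) for the new norm.

(ii) Take a maximal family of pairwise disjoint unit vectors in $L^1(\mu)$. If it is countable, the space is an $L^1$ space of a $\sigma$-finite measure. So, if $L^1(\mu)$ is not weakly compactly generated, it contains disjoint unit vectors $e_\gamma$, $\gamma<\omega_1$. An integrable function is disjoint from all but countably many of them. We can thus take
$$E_\gamma=\{x:\ |x|\wedge|e_\beta|=0\text{ for all }\beta\ge\gamma\}.$$
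The converse follows from Corollary 3.1. □

Finally, WCD cannot be replaced by WLD in Corollary 3.1. Trees of the kind in Lemma 2.3 were used in [1] to construct a WLD space that is not weak Asplund.

**Theorem 3.6.** *There are a WLD space $E$ and an accretive mapping $F$ such that $D(F)$ is of second category and $Fx$ is infinite for every $x\in D(F)$.*

*Proof.* Let $\mathcal T$ be as in Lemma 2.3. Let $K\subset\{0,1\}^{\mathcal T}$ be the compact set of nonempty downward closed chains. Let $E$ be the space of continuous real functions on $K$, with the supremum norm. Put $[t]=\{b\in K:t\in b\}$, and let $e_t$ be the indicator of this clopen set.

Every nonempty open subset of $K$ contains some $[t]$. Indeed, a nonempty basic set $[s]\setminus\bigcup_{i\le n}[s_i]$ contains $[t]$ for any immediate successor $t$ of $s$ with $t\not\le s_i$ for all $i$.

By the Stone–Weierstrass theorem, the $e_t$ are linearly dense. For $\mu\in E^*$ and $\varepsilon>0$, antichains in $\{t:|\mu|([t])\ge\varepsilon\}$ have at most $\|\mu\|/\varepsilon$ elements. By Dilworth's theorem this set is a finite union of chains, hence countable. Thus $E$ is WLD.

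Let $M(x)$ be the set where $x\in E$ attains its maximum, and put
$$Fx=\{e_t:\ [t]\subset M(x)\}.$$
If $e_t\in Fx$, then $e_s\in Fx$ for all $s\ge t$. So nonempty values are infinite.

To check accretivity, let $u=e_t\in Fx$ and $v\in Fy$. By symmetry, assume $\|x-y\|=\max(x-y)$. It suffices to find $b\in M(x-y)$ with $u(b)\ge v(b)$. This is immediate if $v$ vanishes at a point of $M(x-y)$. Otherwise $M(y)$ meets $M(x-y)$, so $\max x=\max y+\max(x-y)$. Then $M(x)\subset M(x-y)$, and any $b\in[t]$ will do.

It remains to show that $D(F)$ meets $\bigcap_nW_n$ whenever the sets $W_n\subset E$ are open and dense. Call $(t,x,\rho)$ *admissible* if $e_t\in Fx$ and $\rho>0$. Given such a triple, a node $s\ge t$ and $n\ge1$, there is an admissible $(t',x',\rho')$ with
$$t'\ge s,\qquad\rho'<1/n,\qquad B[x',\rho']\subset B(x,\rho)\cap W_n. \tag{10}$$
To see this, choose $x'\in W_n$ with finitely many values and $\|x'-x-\frac\rho2e_s\|<\rho/4$. Then $M(x')$ is a nonempty open subset of $[s]$, so it contains some $[t']$, necessarily with $t'\ge s$. Now take $\rho'$ small.

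Start with $\mathcal T_0=\{\text{root}\}$ and the triple $(\text{root},0,1)$. At stage $n$, the nodes $t'$ obtainable by (10) from the triples attached to $\mathcal T_{n-1}$ form a cofinal set. Choose a maximal antichain $\mathcal T_n$ in this set, and attach a corresponding triple to each of its nodes. The upward closure of $\mathcal T_n$ is again cofinal.

By Lemma 2.3, some node $t^*$ lies above a node $t_n\in\mathcal T_n$ for every $n$. Since $t_{n-1}$ is the only member of $\mathcal T_{n-1}$ below $t^*$, the balls attached to the $t_n$ are nested. Their centres converge to a point $x\in\bigcap_nW_n$. Each centre attains its maximum at every point of $[t^*]$, and hence so does $x$. Thus $x\in D(F)$. □

**Remark 3.3.** The space $\ell^1(\omega_1)$ has an equivalent locally uniformly convex norm. Theorems 3.3 and 3.5 therefore show that, outside the WCD class, generic single-valuedness can depend on the norm. We do not know whether a mapping as in Theorem 3.6 can be everywhere defined.
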